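# Online Bayesian Persuasion from First Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion, a sender commits to a signaling scheme in each of $T$ rounds. She faces receivers whose types, drawn from a known set of size $n$, are fixed in advance by an adversary. Castiglioni, Celli, Marchesi and Gatti proved two principal theorems about this model: the offline problem is NP-hard to approximate within any additive constant $\alpha<1$, and a computationally unbounded sender who sees only the receivers' actions can obtain average regret of order $T^{-1/5}$. We give short, self-contained proofs of both. Hardness follows directly from Exact Cover, using polynomially many actions and no PCP theorem. The regret bound follows, in the stronger form $4n\sqrt{\ln(T+1)/T}$, from one multiplicative update and one scalar inequality, with no exploration scheme and no bandit subroutine.

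## 1 Introduction

Bayesian persuasion [17] asks how a sender who knows the state of nature should reveal it in order to steer a receiver's decision. The answer depends on the receiver's preferences, which the sender may not know. Castiglioni et al. [9] model this uncertainty with $n$ receiver types, $m$ actions and $d$ states, and let the sender learn over repeated interactions. Their work rests on a negative theorem and a positive one.

- *Hardness* [9, Theorem 1]. For every $0\le\alpha<1$, finding a scheme within $\alpha$ of the optimum against a uniformly random type is NP-hard.
- *Learning from actions* [9, Theorem 4]. Under partial feedback, average regret $O\big(nm^{2/3}d\log^{1/3}(mn+d)\,T^{-1/5}\big)$ is achievable.

### 1.1 Contributions

We reprove both theorems by elementary arguments.

The original hardness proof starts from the inapproximability of linear equations over the rationals [14], which depends on the PCP theorem and parallel repetition. Section 4 creates the gap directly. Expected utility is linear in the posterior, so a receiver can evaluate linear forms in a whole NP witness at once, and nobody has to test linearity. The only complexity-theoretic input is the NP-hardness of Exact Cover. The argument also allows $\alpha$ to be inverse-polynomially close to $1$.

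The original regret proof combines an enumeration of best-response polytopes, exploration blocks, barycentric spanners and biased estimators. Section 5 needs none of these. It multiplies the weight of each scheme by a quadratic function of its estimated utility. This factor is positive however large the estimate is, so the estimates need not be bounded. This removes the reason for forced exploration.

Theorem 4 of [9] is worded as a guarantee for a particular block algorithm. For completeness, Appendix A gives a short proof of that wording too.

### 1.2 Related works

**Regret.** The closest work is by Bernasconi et al. [6]. They represent a scheme by its vector of utilities against the $n$ types, and obtain regret $O(n^{3/2}\sqrt{\log T/T})$ by calling a linear bandit algorithm. We use their representation, together with a discretization by type frequencies like that of Balcan et al. [4]. In such reductions the difficulty lies in the bandit algorithm, whose standard analyses use self-concordant barriers [1], barycentric spanners [3, 12] or John's ellipsoid [8]. Our rate is the one that [8] gives for linear bandits, so our contribution is the proof and not the rate.

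The ingredients of our update have separate precedents. The estimator is from Dani et al. [12]. Variance bonuses appear in Bartlett et al. [5], where they accompany forced exploration. Polynomial weight updates appear in Cesa-Bianchi et al. [11], and the logarithm of a positive quadratic is Catoni's device for heavy tails [10]. We have not found the combination in Lemma 2 in earlier work.

**Hardness.** We keep two devices from [9]: a dummy state carrying most of the prior, and pairs of opposite actions that enforce an equation. Our types run the tensor consistency test of the Hadamard-code verifier [2], which goes back to Freivalds [13]. That this test is easy when the proof is guaranteed to be linear is the idea behind linear PCPs [16] and dot-product proofs [7]. Håstad et al. [15] gave an early PCP-free gap reduction, for quadratic equations over finite fields. What we add is that a posterior can serve as the linear proof and a best response as the verifier.

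## 2 Preliminaries

Let $\Theta$, $\mathcal A$ and $\mathcal K$ be the sets of states, actions and types, of sizes $d$, $m$ and $n$. The prior $\mu\in\Delta_\Theta$ has full support. Action $a$ in state $\theta$ pays $u^{\mathsf s}_\theta(a)\in[0,1]$ to the sender and $u^k_\theta(a)\in[0,1]$ to a receiver of type $k$. All these data are given explicitly. We write $[N]:=\{1,\dots,N\}$.

A *signaling scheme* $\phi:\Theta\to\Delta_{\mathcal S}$ sends signal $s$ from a finite set $\mathcal S$ with probability $\phi_\theta(s)$ in state $\theta$. The receiver forms the posterior $\xi_\theta\propto\mu_\theta\phi_\theta(s)$ and plays an action that maximizes his expected utility, breaking ties in the sender's favor. The sender's resulting expected utility against type $k$ is denoted by $u^{\mathsf s}(\phi,k)$.

**Definition 1** (OPT-SIGNAL). *Given an instance, maximize $\operatorname{val}(\phi):=\frac1n\sum_{k\in\mathcal K}u^{\mathsf s}(\phi,k)$. The maximum is denoted by $\mathrm{OPT}$, and $\phi$ is $\alpha$-optimal if $\operatorname{val}(\phi)\ge\mathrm{OPT}-\alpha$.*

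## 3 The online framework

An adversary fixes types $k^1,\dots,k^T$ before play begins. In round $t$, the sender commits to a scheme $\phi^t$, a fresh state is drawn from $\mu$, and a receiver of type $k^t$ responds to the signal. The average regret is

$$R^T:=\frac1T\left(\max_\phi\sum_{t\in[T]}u^{\mathsf s}(\phi,k^t)-\mathbb E\sum_{t\in[T]}u^{\mathsf s}(\phi^t,k^t)\right).$$

Under *full feedback* the sender then learns $k^t$. Under *partial feedback* she learns only the action $a^t$. She knows the posterior $\boldsymbol\xi^t$ that she induced, so in both cases she can compute $y^t:=\sum_\theta\xi^t_\theta u^{\mathsf s}_\theta(a^t)$. This quantity satisfies

$$y^t\in[0,1],\qquad \mathbb E\big[y^t\mid\text{earlier rounds},\,\phi^t\big]=u^{\mathsf s}(\phi^t,k^t).\tag{1}$$

## 4 Hardness of approximation

**Theorem 1.** *For every $0\le\alpha<1$, computing an $\alpha$-optimal solution to OPT-SIGNAL is NP-hard. The same holds for $\alpha=1-d^{-c}$, for every fixed positive integer $c$.*

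*Proof.* Given $\mathbf A\in\{0,1\}^{N\times N}$ and $\mathbf b\in\{0,1\}^N$ with $N\ge2$, it is NP-hard to decide whether $\mathbf{Ax}=\mathbf b$ has a solution in $\{0,1\}^N$. Indeed, Exact Cover [18] takes this form after padding with zeros. For rational $\varepsilon\in(0,1)$, we build an instance with $d=N^2+1$, in time polynomial in $N$ and $1/\varepsilon$, with two properties.

- *Completeness:* if there is a Boolean solution, then $\mathrm{OPT}\ge1-\varepsilon$.
- *Soundness:* if there is none, then $\mathrm{OPT}\le\varepsilon$.

When $2\varepsilon<1-\alpha$, an $\alpha$-optimal scheme therefore has value above $\varepsilon$ exactly when a Boolean solution exists. The value of a given scheme can be computed in polynomial time, so both assertions follow. For the second, take $\varepsilon=d^{-c}/3$.

**Reduction.** Let $p$ be the least prime above $N^2/\varepsilon$. By Bertrand's postulate, $p=O(N^2/\varepsilon)$. For $g\in[p]$, let

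$$\mathbf r_g:=(1,g,\dots,g^{N-1})\bmod p\ \in\{0,\dots,p-1\}^N.$$

Any $N$ of these vectors have a determinant that is nonzero modulo $p$, by Vandermonde's formula. They are therefore independent over $\mathbb R$, which gives:

$$\text{a nonzero vector of }\mathbb R^N\text{ is orthogonal to }\mathbf r_g\text{ for fewer than }N\text{ values of }g.\tag{2}$$

There is a state $\theta_{ij}$ of prior probability $1/p$ for each $i,j\in[N]$, and a state $\theta_0$ of prior probability $\mu_{\theta_0}=1-N^2/p$. We read a posterior $\boldsymbol\xi$ as a matrix $\mathbf Y$ with diagonal $\mathbf x$:

$$Y_{ij}:=p\,\xi_{\theta_{ij}},\qquad x_i:=Y_{ii}.$$

The types are the pairs $k=(g,h)\in[p]^2$. Type $k$ cares only about the vector

$$\mathbf L=\mathbf L^k(\boldsymbol\xi):=\big(\mathbf r_g^\top\mathbf x,\ \ \mathbf r_h^\top\mathbf x,\ \ \mathbf r_g^\top\mathbf Y\mathbf r_h,\ \ \mathbf r_g^\top(\mathbf{Ax}-\mathbf b)\big),$$

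which he compares with the set $\mathcal P:=\{(i,j,ij,0): i,j\in\{0,\dots,Np\}\}$.

An action is a pair $(\mathbf z,\mathbf e)$, where $\mathbf z\in\mathcal P$ and $\mathbf e$ is either $\mathbf 0$ or one of the eight signed standard basis vectors of $\mathbb R^4$. The sender receives $1$ if $\mathbf e=\mathbf 0$, and $0$ otherwise. The receiver's expected utility is

$$\|\mathbf L\|^2-\|\mathbf L-\mathbf z\|^2+\mathbf e^\top(\mathbf L-\mathbf z).\tag{3}$$

The terms quadratic in $\mathbf L$ cancel, so (3) is affine in $\boldsymbol\xi$. It is thus a legitimate expected utility, with $u^k_\theta(\mathbf z,\mathbf e)$ equal to its value at the point mass on $\theta$. A common positive affine rescaling puts these utilities in $[0,1]$.

This construction ensures that

$$\text{the sender receives }1\text{ from type }k\text{ at }\boldsymbol\xi\iff\mathbf L^k(\boldsymbol\xi)\in\mathcal P.\tag{4}$$

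If $\mathbf L\notin\mathcal P$, then $\mathbf L-\mathbf z\ne\mathbf 0$ for every $\mathbf z\in\mathcal P$, so each action $(\mathbf z,\mathbf 0)$ is strictly worse than some $(\mathbf z,\mathbf e)$. If $\mathbf L\in\mathcal P$, then each $\mathbf L-\mathbf z$ is an integer vector, so $\mathbf e^\top(\mathbf L-\mathbf z)\le\|\mathbf L-\mathbf z\|^2$. Hence $(\mathbf L,\mathbf 0)$ is a best response, and ties favor the sender.

**Completeness.** Let $\hat{\mathbf x}$ be a Boolean solution. Put $\xi_{\theta_{ij}}:=\hat x_i\hat x_j/p$ and give the remaining mass to $\theta_0$. Then $\mathbf Y=\hat{\mathbf x}\hat{\mathbf x}^\top$ and $\mathbf x=\hat{\mathbf x}$, so $\mathbf L^k(\boldsymbol\xi)\in\mathcal P$ for every type $k$.

In state $\theta$, send signal $s_1$ with probability $\mu_{\theta_0}\xi_\theta/\mu_\theta\le1$, and send $s_2$ otherwise. Signal $s_1$ has total probability $\mu_{\theta_0}\ge1-\varepsilon$ and induces $\boldsymbol\xi$. By (4), $\mathrm{OPT}\ge1-\varepsilon$.

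**Soundness.** Suppose there is no Boolean solution, and fix any posterior. We count the types with $\mathbf L\in\mathcal P$.

If $\mathbf{Ax}\ne\mathbf b$, then by (2) the last coordinate of $\mathbf L$ vanishes for fewer than $Np$ types.

If $\mathbf{Ax}=\mathbf b$, then $\mathbf x$ is not Boolean. Hence $\mathbf D:=\mathbf Y-\mathbf{xx}^\top$ has a nonzero diagonal entry $x_i-x_i^2$. Membership in $\mathcal P$ requires $\mathbf r_g^\top\mathbf D\mathbf r_h=0$. By (2), applied to a nonzero row of $\mathbf D$, we have $\mathbf{Dr}_h=\mathbf 0$ for fewer than $N$ values of $h$. For every other $h$, (2) leaves fewer than $N$ values of $g$. This gives fewer than $2Np$ types.

By (4), every posterior yields average utility at most $2N/p\le N^2/p\le\varepsilon$. Hence so does every scheme. □

The online consequence drawn in [9] follows by the usual sampling argument.

**Corollary 1.** *Fix $0\le\alpha<1$ and $c>0$. Unless $\mathsf{NP}\subseteq\mathsf{RP}$, no algorithm with polynomial time per round guarantees $R^T\le\alpha+\operatorname{poly}(n,m,d)/T^c$, even under full feedback.*

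*Proof.* Build the instance above with a fixed rational $0<\varepsilon\le(1-\alpha)/4$, and choose a polynomially large $T$ for which $R^T\le\alpha+\varepsilon$. Run the algorithm on independent uniform types and compute $V:=\frac1T\sum_t\operatorname{val}(\phi^t)$.

If there is no Boolean solution, then $V\le\varepsilon$ always. Otherwise, since $k^t$ is independent of $\phi^t$, we have $\mathbb EV\ge\mathrm{OPT}-\alpha-\varepsilon\ge2\varepsilon$. As $V\le1$, the event $V>\varepsilon$ has probability at least $\varepsilon$. Repetition gives an RP algorithm. □

## 5 Partial information feedback setting

The best scheme in hindsight depends only on how many times each type occurs. Choose one optimal scheme for each possible vector of counts, and call the resulting set $\Phi$. It always contains a best scheme in hindsight, and $|\Phi|\le(T+1)^n$. For a scheme $\phi$, write

$$\mathbf v_\phi:=\big(u^{\mathsf s}(\phi,k)\big)_{k\in\mathcal K}\in[0,1]^n.$$

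Below, $\mathbf S^+$ denotes the pseudoinverse of $\mathbf S$.

> **Quadratic Weights.** Set $\eta:=\frac12\sqrt{\ln(T+1)/T}$ and $\omega^1_\phi:=1$ for all $\phi\in\Phi$. In each round $t\in[T]$:
>
> 1. Draw $\phi^t$ with probabilities $q^t_\phi:=\omega^t_\phi/\sum_{\psi}\omega^t_\psi$, play it, and compute $y^t$.
> 2. Let $\mathbf S_t:=\sum_\phi q^t_\phi\mathbf v_\phi\mathbf v_\phi^\top$. For each $\phi$, set
> $$z^t_\phi:=y^t\,\mathbf v_\phi^\top\mathbf S_t^+\mathbf v_{\phi^t},\qquad \sigma^t_\phi:=\mathbf v_\phi^\top\mathbf S_t^+\mathbf v_\phi.$$
> 3. Update $\omega^{t+1}_\phi:=\omega^t_\phi M^t_\phi$, where
> $$M^t_\phi:=1+\eta z^t_\phi+(\eta z^t_\phi)^2+3\eta^2\sigma^t_\phi.$$

The weights remain positive because $1+u+u^2\ge3/4$ for all real $u$. The next lemma takes the place of exploration. It shows that a scheme's log-weight grows in expectation by at least $\eta$ times its utility, however noisy its estimate is.

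**Lemma 2.** *If a real random variable $U$ and a number $c$ satisfy $\mathbb EU\le1$ and $\mathbb EU^2\le c$, then*

$$\mathbb E\ln(1+U+U^2+3c)\ge\mathbb EU.$$

*Proof.* If $c>1$, the logarithm always exceeds $\ln3>1$. So let $c\le1$. For every real $u$,

$$(1+u+u^2)\,e^{u^2-u}\ge(1+u+u^2)(1-u+u^2)=1+u^2+u^4\ge1.$$

Thus $e^{u-u^2}\le1+u+u^2$. We also have $e^c\le1+2c$ and $e^{u-u^2}\le e^{1/4}<3/2$, so

$$e^{u-u^2+c}\le e^{u-u^2}+2c\,e^{u-u^2}\le1+u+u^2+3c.$$

Set $u=U$, and take logarithms and then expectations. □

**Theorem 3.** *Under partial feedback, for every sequence of types fixed in advance, Quadratic Weights guarantees*

$$R^T\le4n\sqrt{\frac{\ln(T+1)}{T}}.$$

*Proof.* Let $\mathbb E_t$ denote expectation given the rounds before $t$, and let $\mathbf 1_k$ be the $k$-th standard basis vector. All $q^t_\phi$ are positive, so $\mathbf S_t^+\mathbf S_t$ is the orthogonal projection onto the span of $\{\mathbf v_\phi:\phi\in\Phi\}$. By (1), $\mathbb E_t[y^t\mathbf v_{\phi^t}]=\mathbf S_t\mathbf 1_{k^t}$ and $(y^t)^2\le1$. Therefore

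$$\begin{aligned}
\mathbb E_t\,z^t_\phi&=\mathbf v_\phi^\top\mathbf S_t^+\mathbf S_t\mathbf 1_{k^t}=u^{\mathsf s}(\phi,k^t),\\
\mathbb E_t\,(z^t_\phi)^2&\le\mathbf v_\phi^\top\mathbf S_t^+\mathbf S_t\mathbf S_t^+\mathbf v_\phi=\sigma^t_\phi,\\
\textstyle\sum_\phi q^t_\phi\sigma^t_\phi&=\operatorname{tr}(\mathbf S_t^+\mathbf S_t)\le n.
\end{aligned}\tag{5}$$

Since $\eta\le1$, Lemma 2 applies with $U=\eta z^t_\phi$ and $c=\eta^2\sigma^t_\phi$. It bounds the growth of each weight from below:

$$\mathbb E_t\ln M^t_\phi\ge\eta\,u^{\mathsf s}(\phi,k^t).$$

The inequality $\ln x\le x-1$ and (5) bound the growth of the total weight from above:

$$\mathbb E_t\ln\sum_\phi q^t_\phi M^t_\phi\le\eta\,\mathbb E_t\,u^{\mathsf s}(\phi^t,k^t)+4\eta^2n.$$

Let $\phi^\star\in\Phi$ be best in hindsight. Summing both bounds over the rounds gives

$$\eta\sum_tu^{\mathsf s}(\phi^\star,k^t)\le\mathbb E\ln\omega^{T+1}_{\phi^\star}\le\mathbb E\ln\sum_\phi\omega^{T+1}_\phi\le\ln|\Phi|+\eta\,\mathbb E\sum_tu^{\mathsf s}(\phi^t,k^t)+4\eta^2nT.$$

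Hence $R^T\le n\ln(T+1)/(\eta T)+4\eta n$, which is the stated bound. □

In particular, $R^T\le O(nT^{-1/5})$ with an absolute constant. This implies the bound of [9, Theorem 4] for all $n$, $m$, $d$ and $T$.

## 6 Discussion

Both proofs use linearity already present in the model: the receiver's utility is linear in the posterior, and the sender's is linear in the type distribution.

Theorem 1 of [9], as stated, places no restriction on the number of actions. Its original proof happens to use only three, and our reduction does not recover that refinement. Like the algorithm of [9], Quadratic Weights may take exponential time, as Corollary 1 leads one to expect. We have not revisited the separate full-feedback bound of [9].

## A The bound for the block algorithm

Nothing above depends on this appendix. We first recall the objects that appear in [9, Theorem 4], identifying a scheme with a distribution over posteriors whose mean is $\mu$.

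For $\mathbf a\in\mathcal A^{\mathcal K}$, let $\Xi_{\mathbf a}$ be the polytope of posteriors at which $a^k$ is a best response for every type $k$. Let $\hat W$ be the polytope of schemes supported on the vertices of the polytopes $\Xi_{\mathbf a}$, and let $W^\star$ be the vertex set of $\hat W$.

Algorithm 1 of [9] takes two sets $W^\circ,W^{\circledcirc}\subseteq W^\star$ and divides time into $Z$ blocks. In each block it plays every scheme of $W^{\circledcirc}$ once, at distinct uniformly random rounds. In the remaining rounds it follows a full-information subroutine on $W^\circ$, which receives utility estimates at the end of the block. The subroutine is any experts algorithm with cumulative regret $O(\rho\sqrt{Z\ln|W^\circ|})$ on estimates in $[-\rho,\rho]$.

The simplification is to take the barycentric spanner [3] among the vectors $\mathbf v_{\mathbf w}$, instead of among indicator vectors of best responses. The estimators are then bounded and unbiased.

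**Proposition 4.** *Under partial feedback, there are sets $W^\circ,W^{\circledcirc}\subseteq W^\star$ and estimators for which the block algorithm has $R^T\le O(nT^{-1/5})$ against every sequence of types fixed in advance.*

*Proof.* **The set $W^\circ$.** Given a scheme, split each of its posteriors $\boldsymbol\xi$ into vertices of $\Xi_{\mathbf a}$, where $\mathbf a$ is the profile played at $\boldsymbol\xi$. Each $a^k$ remains a best response at those vertices. Since ties favor the sender, she loses nothing against any type. Her utility is linear on $\hat W$, so $W^\star$ contains an optimal scheme for every vector of type counts. Let $W^\circ$ consist of one such scheme per vector. Then $\Lambda:=\ln(2|W^\circ|)\le2n\ln(T+1)$.

**The estimators.** Choose $W^{\circledcirc}=\{\mathbf w_1,\dots,\mathbf w_r\}\subseteq W^\circ$ so that the vectors $\mathbf v_{\mathbf w_i}$ form a basis of maximum volume for the span of $\{\mathbf v_{\mathbf w}:\mathbf w\in W^\circ\}$. Then $r\le n$, and Cramer's rule gives

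$$\mathbf v_{\mathbf w}=\sum_i\lambda_i(\mathbf w)\mathbf v_{\mathbf w_i},\qquad|\lambda_i(\mathbf w)|\le1.$$

Let $y_i$ be the observation (1) from the exploration round of $\mathbf w_i$ in the current block. That round is uniform in the block. Hence $\sum_i\lambda_i(\mathbf w)y_i\in[-n,n]$ is an unbiased estimate of the block-average utility of $\mathbf w$, conditionally on earlier blocks.

**The regret.** Let $\delta:=(\Lambda/T)^{1/3}$. We claim that $R^T\le O(n\delta)$. This is trivial if $n\delta\ge1$, so assume otherwise. Use $Z=\lfloor T/B\rfloor$ blocks of length $B:=\lceil1/\delta\rceil\ge n$, which is the tuning of [9] up to constants and rounding.

Leftover rounds cost at most $B$, and exploration costs at most $nZ$. By unbiasedness, the remaining regret is at most $B$ times the subroutine's bound. Therefore

$$R^T\le\frac BT+\frac nB+O\Big(n\sqrt{B\Lambda/T}\Big)=O(n\delta).$$

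Finally, $R^T\le1$ and $\min\{1,x\}\le x^{3/4}$ for $x\ge0$, so

$$R^T\le O\big((n\delta)^{3/4}\big)\le O\Big(n\big(\ln(T+1)/T\big)^{1/4}\Big)\le O\big(nT^{-1/5}\big).\qquad\square$$
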